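# Optimal Lipschitz Constants for Strongly Monotone Parametric Variational Inequalities and Applications to Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite-dimensional variational inequalities whose operator and convex feasible set depend on a scalar parameter. The operator is continuous, strongly monotone and Lipschitz in the parameter. The projection of a point on the feasible set may move with a speed that grows linearly with its distance from the set. We prove an explicit Lipschitz estimate for the solution whenever the operator has bounded angle, as every strongly monotone Lipschitz operator does. If the dimension is at least two and the set is allowed to move, the estimate is the best possible for each fixed operator, over all additive perturbations and feasible sets obeying the prescribed bounds. As a special case, we obtain in closed form the optimal constant in a theorem of Passacantando and Raciti. The results are applied to network games, including games with varying relative prices, which that theorem excludes.

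**Keywords:** parametric variational inequality; optimal Lipschitz constant; moving convex set; scaled relative graph; network games

## 1. Introduction

When the data of a variational inequality (VI) vary with a parameter, a Lipschitz constant of the solution tells how densely the parameter must be sampled to reconstruct it. The general sensitivity theory is presented in [1]. Lipschitz properties of the solution were derived from local assumptions on the projection by Dafermos [2], and for polyhedra with variable right-hand sides by Yen [3]. The recent paper [4] treats locally Lipschitz projections by a contraction argument. For smooth nonlinear programs with linearly independent active constraints, explicit bounds involving the multipliers are given in [5].

Global constants for strongly monotone VIs were studied in [6–8] and improved by Passacantando and Raciti [9]. Their main result, [9, Theorem 2], concerns an $\alpha$-strongly monotone operator that is $L$-Lipschitz in both the parameter and the variable. The projections on the feasible sets $K(t)$ are required to satisfy

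$$\|p_{K(t_1)}(z)-p_{K(t_2)}(z)\|\le M|t_1-t_2|,\qquad \forall\, z\in\mathbb R^n,\ \forall\, t_1,t_2\in[0,T]. \tag{1}$$

For fixed $M>0$, the resulting constant $\Lambda_1$ grows at least like $(L/\alpha)^2$.

Better bounds are available from the theory of quasi-variational inequalities. For an operator independent of the parameter, Nesterov and Scrimali [10] obtained the constant $ML/\alpha$. For translated sets, Wachsmuth [11] showed that the corresponding uniqueness threshold is sharp, and found the sharp threshold for gradient operators. Let $L_x$ and $L_t$ be the Lipschitz constants of the operator in the variable and in the parameter. Adding the bound of [10] to the classical bound for a fixed set gives

$$\Lambda_{NS}=\frac{L_xM+L_t}{\alpha},$$

which is the best general estimate under (1) that we know of.

In this paper, we determine the optimal constant, and we do so under weaker assumptions. We replace (1) by the requirement that the projection of $z$ move with speed at most $\sqrt{M^2+\Omega^2\operatorname{dist}(z,K(t))^2}$. This allows the constraints to rotate, and it reduces to (1) when $\Omega=0$. If $R$ bounds the norm of the operator along the solution, the solution is Lipschitz with constant

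$$\sqrt{M^2+\left(\frac{L_t+\Omega R+M\sqrt{L_x^2-\alpha^2}}{\alpha}\right)^2}. \tag{2}$$

Formula (2) is a consequence of an estimate adapted to each operator, in which Lipschitz continuity in the variable is replaced by a bound on the angle of the operator. For $n\ge2$ and $M>0$, both estimates are optimal. In the setting of [9, Theorem 2], with $n\ge 2$, the least possible constant is therefore

$$\frac L\alpha\sqrt{M^2+2M\sqrt{1-\alpha^2/L^2}+1}. \tag{3}$$

Our proof borrows from [10] the idea of projecting a point of the normal ray at one solution on the other feasible set. We describe the operator through its scaled relative graph, a tool due to Ryu, Hannah and Yin [12].

As in [9], the application is to the linear-quadratic network games of Ballester et al. [13], whose VI formulation is discussed in [14]. The weaker assumption lets us treat a shared budget constraint with time-dependent prices.

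Section 2 contains the estimates. Section 3 examines the assumption on the feasible sets and proves optimality. Network games are treated in Section 4, and Section 5 compares the constants on the examples of [9]. Conclusions are drawn in Section 6, and two elementary maximizations are carried out in Appendix A.

## 2. Problem Formulation and Lipschitz Constant Estimates

Given $F:[0,T]\times\mathbb R^n\to\mathbb R^n$ and nonempty closed convex sets $K(t)\subset\mathbb R^n$, we look for $x(t)\in K(t)$ such that

$$\langle F(t,x(t)),y-x(t)\rangle\ge0,\qquad\forall\, y\in K(t). \tag{4}$$

We write $p_t$ for the projection on $K(t)$ and $N_K(x)$ for the normal cone of $K$ at $x$. Thus (4) means $-F(t,x(t))\in N_{K(t)}(x(t))$, while $x=p_t(z)$ means $z-x\in N_{K(t)}(x)$. The normal cone map is monotone: $\langle x-x',u-u'\rangle\ge0$ whenever $u\in N_K(x)$ and $u'\in N_K(x')$.

The closed ball having the segment $[v,w]$ as a diameter is

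$$\mathcal B[v,w]=\{e:\ \langle e-v,w-e\rangle\ge0\}.$$

Each of its points satisfies

$$\|e\|\le\tfrac12\big(\|v+w\|+\|v-w\|\big)\le\sqrt{\|v\|^2+\|w\|^2}. \tag{5}$$

We use the following assumptions, where $\alpha>0$ and $L_t,M,\Omega\ge0$.

**(A1)** Each $F(t,\cdot)$ is continuous and, for all values of the arguments,

$$\langle F(t,y)-F(t,x),y-x\rangle\ge\alpha\|y-x\|^2,\qquad \|F(t_1,x)-F(t_2,x)\|\le L_t|t_1-t_2|.$$

**(A2)** For each $z\in\mathbb R^n$, the map $t\mapsto p_t(z)$ is absolutely continuous and

$$\Big\|\frac{d}{dt}p_t(z)\Big\|^2\le M^2+\Omega^2\|z-p_t(z)\|^2\qquad\text{for a.e. }t\in[0,T].$$

**Definition 1.** *The pair associated with vectors $d\ne0$ and $g$ is*

$$a=\frac{\langle g,d\rangle}{\|d\|^2},\qquad b=\frac{\|g-ad\|}{\|d\|}.$$

*We denote by $\Gamma(F)$ the set of pairs associated with $d=y-x$ and $g=F(t,y)-F(t,x)$, for $x\ne y$ and $t\in[0,T]$.*

This is the upper half of the union of the scaled relative graphs [12] of the maps $F(t,\cdot)$. Under (A1), $a\ge\alpha$ on $\Gamma(F)$.

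**Definition 2.** *For $M,E\ge0$, we set*

$$\Phi_{a,b}(M,E)=\sqrt{M^2+\Big(\frac{E+bM}{a}\Big)^2},\qquad \Lambda_F(M,E)=\sup_{(a,b)\in\Gamma(F)}\Phi_{a,b}(M,E).$$

*We say that $F$ has bounded angle if $\Theta_F=\sup_{\Gamma(F)}b/a$ is finite.*

Both functions are nondecreasing in each argument and positively homogeneous. Under (A1), $\Lambda_F(M,E)$ is finite if and only if $M=0$ or $F$ has bounded angle. Maps with bounded angle are called $\delta$-monotone in [15].

The following result is classical [1, Theorem 2.3.3].

**Theorem 1.** *A VI with a continuous strongly monotone operator on a nonempty closed convex subset of $\mathbb R^n$ has exactly one solution.*

We also need an integrated form of (A2).

**Lemma 1.** *If (A2) holds and $\tau=|t_1-t_2|$, then*

$$\|p_{t_2}(z)-p_{t_1}(z)\|\le\tau\exp(\Omega\tau)\sqrt{M^2+\Omega^2\|z-p_{t_1}(z)\|^2}.$$

**Proof.** Let $\psi(t)$ be the norm of the vector $(M,\Omega(z-p_t(z)))$. It is absolutely continuous, and $|\psi'|\le\Omega\|\frac d{dt}p_t(z)\|\le\Omega\psi$ a.e. By Gronwall's inequality, $\psi(t)\le\exp(\Omega\tau)\psi(t_1)$ between $t_1$ and $t_2$. It remains to integrate $\|\frac d{dt}p_t(z)\|\le\psi(t)$. □

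In particular, if $M=0$, then $K(t_1)\subset K(t_2)$ for all $t_1,t_2$. The feasible set is then constant, and one can take $\Omega=0$.

**Theorem 2 (General case).** *Assume (A1) and (A2), and suppose that $F$ has bounded angle or $M=0$. Then, the unique solution $x(t)$ of (4) is continuous. If $R\ge\max_t\|F(t,x(t))\|$, it is Lipschitz continuous on $[0,T]$ with constant*

$$\Lambda_F(M,\,L_t+\Omega R).$$

**Proof.** Existence and uniqueness are given by Theorem 1. Fix $t_1\ne t_2$ and set $\tau=|t_1-t_2|$, $x_i=x(t_i)$ and $u_i=-F(t_i,x_i)\in N_{K(t_i)}(x_i)$. Define

$$d=x_2-x_1,\qquad g=F(t_2,x_2)-F(t_2,x_1),\qquad h=F(t_2,x_1)-F(t_1,x_1).$$

Then $w:=u_1-u_2=g+h$ and $\|h\|\le\eta:=L_t\tau$. Suppose that $d\neq0$, and let $(a,b)\in\Gamma(F)$ be the pair associated with $d$ and $g$. Take any numbers

$$\delta>\tau\exp(\Omega\tau)M,\qquad \omega>\tau\exp(\Omega\tau)\,\Omega\|u_1\|.$$

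We claim that

$$\|d\|\le\Phi_{a,b}(\delta,\eta+\omega). \tag{6}$$

If $\langle d,w\rangle\le0$, then $a\|d\|^2=\langle g,d\rangle\le-\langle h,d\rangle\le\eta\|d\|$, which implies (6). From now on, let $\langle d,w\rangle>0$.

By Appendix A.1, there is $\lambda>0$ such that, for all $m,q\ge0$,

$$m^2+\lambda^2q^2\le\delta^2+\lambda^2\omega^2\quad\Longrightarrow\quad\Phi_{a,b}(m,\eta+q)\le\Phi_{a,b}(\delta,\eta+\omega). \tag{7}$$

Set $e=p_{t_2}(x_1+\lambda u_1)-x_1$. Since $p_{t_1}(x_1+\lambda u_1)=x_1$, Lemma 1 gives

$$\|e\|^2\le\delta^2+\lambda^2\omega^2.$$

Moreover, $u_1-e/\lambda\in N_{K(t_2)}(x_1+e)$. Comparing this with $u_2\in N_{K(t_2)}(x_2)$ by monotonicity, we find

$$\langle e-d,\lambda w-e\rangle\ge0,$$

that is, $e\in\mathcal B[d,\lambda w]$.

This ball does not contain the origin, because $\langle d,w\rangle>0$. Its point $e^*$ of least norm therefore lies on its boundary, so that

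$$\langle e^*-d,\lambda w-e^*\rangle=0.$$

Let $P$ be the orthogonal projection on the span of $\lambda w-e^*$, with $P=0$ if this vector vanishes. Then $Pd=Pe^*$ and $\lambda(I-P)w=(I-P)e^*$. With $m=\|Pd\|$ and $q=\|(I-P)w\|$, we obtain

$$m^2+\lambda^2q^2=\|e^*\|^2\le\|e\|^2\le\delta^2+\lambda^2\omega^2. \tag{8}$$

We next estimate $d'=(I-P)d$. Write $g=ad+v$, where $v\perp d$ and $\|v\|=b\|d\|$. Since $\langle d,d'\rangle=\|d'\|^2$, the component of $d'$ orthogonal to $d$ has squared norm

$$\|d'\|^2-\frac{\|d'\|^4}{\|d\|^2}=\frac{m^2\|d'\|^2}{\|d\|^2}.$$

Hence $|\langle v,d'\rangle|\le bm\|d'\|$. We also have $\|(I-P)g\|\le q+\eta$, and therefore

$$a\|d'\|^2=\langle g,d'\rangle-\langle v,d'\rangle\le(\eta+q+bm)\|d'\|.$$

It follows that

$$\|d\|^2=m^2+\|d'\|^2\le\Phi_{a,b}(m,\eta+q)^2.$$

Together with (7) and (8), this proves (6).

Let $\delta$ and $\omega$ decrease to their lower bounds. By monotonicity and homogeneity of $\Phi_{a,b}$,

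$$\|x(t_2)-x(t_1)\|\le\tau\exp(\Omega\tau)\,\Lambda_F\big(M,\,L_t+\Omega\|F(t_1,x(t_1))\|\big). \tag{9}$$

This is trivially true also when $d=0$. Letting $t_2\to t_1$ shows that $x$ is continuous, so $\|F(t,x(t))\|$ has a finite maximum. Finally, split the interval between $t_1$ and $t_2$ into $N$ equal parts and apply (9) to each of them:

$$\|x(t_2)-x(t_1)\|\le\tau\exp(\Omega\tau/N)\,\Lambda_F(M,L_t+\Omega R).$$

The conclusion follows as $N\to\infty$. □

**Remark 1.** The number $R$ plays no role when $\Omega=0$. For $F$ with bounded angle, it can be estimated without solving (4), because

$$\|F(t,x(t))\|\le\sqrt{1+\Theta_F^2}\;\|F(t,y)\|,\qquad\forall\, y\in K(t). \tag{10}$$

To see this, let $f=F(t,x(t))$, and let $(a,b)$ be associated with $d=y-x(t)\ne0$ and $g=F(t,y)-f$. Since $\langle f,d\rangle\ge0$,

$$\|f+g\|^2\ge\|f\|^2-2b\|f\|\|d\|+(a^2+b^2)\|d\|^2\ge\frac{a^2}{a^2+b^2}\|f\|^2.$$

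In the rest of the paper, $E=L_t+\Omega R$.

**Corollary 1 (Lipschitz operator).** *Assume (A1) and (A2), and let each $F(t,\cdot)$ be $L_x$-Lipschitz. Set $\beta=\sqrt{L_x^2-\alpha^2}$. Then, $x(t)$ is Lipschitz continuous with constant*

$$\Lambda_{\rm Lip}=\sqrt{M^2+\Big(\frac{E+\beta M}{\alpha}\Big)^2}=\frac1\alpha\sqrt{L_x^2M^2+2\beta ME+E^2}.$$

**Proof.** On $\Gamma(F)$, we have $a\ge\alpha$ and $a^2+b^2\le L_x^2$, hence $b\le\beta$. So $F$ has bounded angle and $\Lambda_F(M,E)\le\Phi_{\alpha,\beta}(M,E)$. □

This is (2), and it becomes (3) for $L_x=L_t=L$ and $\Omega=0$. The operator need not be of the form $G(x)+H(t)$, as is required in [9, Theorem 3].

**Corollary 2 (Potential operator).** *In addition to the assumptions of Corollary 1, let each $F(t,\cdot)$ be a gradient. Then, $x(t)$ is Lipschitz continuous with constant*

$$\Lambda_{\rm pot}=\frac{(L_x-\alpha)E+(L_x+\alpha)\sqrt{E^2+\alpha L_xM^2}}{2\alpha L_x}.$$

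**Proof.** By [16, Theorem 2.1.12], the increments of an $\alpha$-strongly monotone, $L_x$-Lipschitz gradient satisfy

$$(\alpha+L_x)\langle g,d\rangle\ge\alpha L_x\|d\|^2+\|g\|^2.$$

Hence $\Gamma(F)$ lies in the half-disk

$$(a-c)^2+b^2\le r^2,\quad b\ge0,\qquad\text{where } c=\frac{L_x+\alpha}2,\quad r=\frac{L_x-\alpha}2. \tag{11}$$

The maximum of $\Phi_{a,b}(M,E)$ on (11) is $\Lambda_{\rm pot}$, as shown in Appendix A.2. □

For $E=0$, Corollary 1 returns the constant of [10], and $\Lambda_{\rm pot}/M$ is the reciprocal of the threshold found in [11] for translated sets.

**Remark 2.** Theorem 2 also covers operators that are not Lipschitz on $\mathbb R^n$. For instance, the Jacobian of $G(x)=(1+\|x\|^2)x$ is symmetric, with spectrum in $[\mu,3\mu]$ for $\mu=1+\|x\|^2$. Averaging along a segment, we get $G(y)-G(x)=A(y-x)$, where $A$ is symmetric with spectrum in $[\bar\mu,3\bar\mu]$ for some $\bar\mu\ge1$. Applying (11) to $A$ gives $\Theta_G\le1/\sqrt3$.

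Table 1 collects the estimates.

**Table 1.** Lipschitz constants of $x(t)$ under (A1), with $E=L_t+\Omega R$.

| Operator | $K(t)$ satisfying (A2) | Constant $K$ |
|---|---|---|
| Bounded angle | $\Lambda_F(M,E)$ | $L_t/\alpha$ |
| $L_x$-Lipschitz | $\frac1\alpha\sqrt{L_x^2M^2+2\beta ME+E^2}$ | $L_t/\alpha$ |
| $L_x$-Lipschitz gradient | $\frac{(L_x-\alpha)E+(L_x+\alpha)\sqrt{E^2+\alpha L_xM^2}}{2\alpha L_x}$ | $L_t/\alpha$ |

## 3. Scope and Optimality of the Estimates

### 3.1. The Assumption on the Feasible Sets

We first show that (A2) amounts to imposing (1) only near the feasible sets.

**Proposition 1.** *Fix $\ell>0$. Assumption (A2) holds for some $M,\Omega$ if and only if there is $M_\ell\ge0$ such that*

$$\|p_{t_2}(z)-p_{t_1}(z)\|\le M_\ell|t_1-t_2|\qquad\text{whenever }\operatorname{dist}(z,K(t_1))\le\ell. \tag{12}$$

*If (12) holds, one can take $M=M_\ell$ and $\Omega=M_\ell/\ell$.*

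**Proof.** By Lemma 1, (A2) implies (12). Conversely, assume (12), and let $x=p_{t_1}(z)$ and $u=z-x$. Suppose that $\|u\|>\ell$, and set

$$\lambda=\ell/\|u\|<1,\qquad e=p_{t_2}(x+\lambda u)-x,\qquad y=p_{t_2}(z)-x.$$

Then $\|e\|\le M_\ell|t_1-t_2|$. The vectors $u-y$ and $u-e/\lambda$ are normal to $K(t_2)$ at $x+y$ and $x+e$, respectively. By monotonicity, $y\in\mathcal B[e,e/\lambda]$, and the first inequality in (5) gives $\|y\|\le\|e\|/\lambda$. Thus, for every $z$,

$$\|p_{t_2}(z)-p_{t_1}(z)\|\le M_\ell\max\{1,\|z-p_{t_1}(z)\|/\ell\}\,|t_1-t_2|.$$

Taking $t_1=0$ shows that $t\mapsto p_t(z)$ is bounded. The same inequality then shows that it is Lipschitz, and letting $t_2\to t_1$ yields (A2). □

Since $p_t(z)$ solves (4) for $F(t,x)=x-z$, condition (12) is itself a uniform Lipschitz estimate for the simplest instances of the problem. In this sense, (A2) is necessary.

The next result provides explicit values of $M$ and $\Omega$. A dot denotes the derivative in $t$.

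**Proposition 2.** *Let $K(t)=c(t)+B(t)K_0$, where $K_0$ is nonempty, closed and convex, $c$ and $B$ are Lipschitz, and every matrix $B(t)$ is invertible. Then, (A2) holds provided that, for a.e. $t$,*

$$\sup_{y\in K_0}\|\dot c(t)+\dot B(t)y\|\le M,\qquad\min_{\kappa\in\mathbb R}\|\dot B(t)B(t)^{-1}-\kappa I\|\le\Omega.$$

**Proof.** Fix $z$ and $t$. Write $x=p_t(z)=c(t)+B(t)y$, with $y\in K_0$, and $u=z-x$. For $s\in[0,T]$ and $\sigma\ge0$, set

$$x_s=c(s)+B(s)y,\qquad u_s=\sigma B(s)^{-\top}B(t)^\top u.$$

Then $u_s\in N_{K(s)}(x_s)$. By monotonicity,

$$\langle p_s(z)-x_s,\,z-p_s(z)-u_s\rangle\ge0,$$

which means $p_s(z)-x\in\mathcal B[x_s-x,u-u_s]$. By (5),

$$\|p_s(z)-p_t(z)\|^2\le\|x_s-x\|^2+\|u_s-u\|^2. \tag{13}$$

For fixed $z$, the vectors $u$ and $y$ are bounded uniformly in $t$, and $B^{-1}$ is Lipschitz. So (13) with $\sigma=1$ shows that $t\mapsto p_t(z)$ is Lipschitz.

Now take a point $t$ at which this map, $c$ and $B$ are differentiable and the hypotheses hold. Let $\kappa$ attain the minimum, and choose $\sigma=1+\kappa(s-t)$ for $s$ near $t$. As $s\to t$,

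$$\frac{x_s-x}{s-t}\to\dot c+\dot By,\qquad\frac{u_s-u}{s-t}\to-(\dot BB^{-1}-\kappa I)^\top u.$$

Dividing (13) by $(s-t)^2$ and passing to the limit gives (A2). □

For a rigid motion, $M$ thus bounds the speed of the points of the set, and $\Omega$ bounds its angular speed.

### 3.2. Optimality

The following theorem shows that Theorem 2 is exact for each individual operator.

**Theorem 3 (Optimality).** *Let $n\ge2$, and let $G:\mathbb R^n\to\mathbb R^n$ be continuous and strongly monotone. Let $T,R>0$ and $L_t,M,\Omega\ge0$, with $M>0$ or $\Omega=0$. Suppose that*

$$0<\Lambda<\Lambda_G(M,L_t+\Omega R),$$

*where the right-hand side may be infinite. Then, there are an $L_t$-Lipschitz map $H:[0,T]\to\mathbb R^n$ and compact convex sets $K(t)$ with nonempty interior, satisfying (A2), such that $F(t,x)=G(x)+H(t)$ has the following properties:*

1. *$\|F(t,x)\|\le R$ for all $t\in[0,T]$ and $x\in K(t)$;*
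2. *the solution of (4) is not $\Lambda$-Lipschitz.*

**Proof.** Choose $y_0\ne y_1$ such that the pair $(a_0,b_0)$ associated with $y_1-y_0$ and $G(y_1)-G(y_0)$ satisfies $\Phi_{a_0,b_0}(M,L_t+\Omega R)>\Lambda$. By continuity, there are $R'\in(0,R)$ and $M'\in[0,M]$, with $M'<M$ if $\Omega>0$, such that

$$\Phi_{a_0,b_0}(M',E')>\Lambda,\qquad E':=L_t+\Omega R'.$$

We first shorten the segment $[y_0,y_1]$. Divide it into $N$ equal pieces, with associated pairs $(a_i,b_i)$. The increments of $G$ add up, so $a_0=\frac1N\sum_ia_i$ and $b_0\le\frac1N\sum_ib_i$. Therefore,

$$\frac{E'+b_0M'}{a_0}\le\frac{\sum_i(E'+b_iM')}{\sum_ia_i}\le\max_i\frac{E'+b_iM'}{a_i}.$$

Hence one of the pieces, say $[x_0,x_0+d]$, has a pair $(a,b)$ with $D:=\Phi_{a,b}(M',E')>\Lambda$. Set

$$\varepsilon=\|d\|=\frac{\|y_1-y_0\|}{N},\qquad\tau=\frac\varepsilon D<\frac\varepsilon\Lambda,\qquad S=\frac{E'+bM'}{a},$$

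so that $D^2=M'^2+S^2$. Both $\varepsilon$ and $\tau$ tend to $0$ as $N\to\infty$.

Write $g=G(x_0+d)-G(x_0)=ad+bv$, with $v\perp d$ and $\|v\|=\varepsilon$. If $b=0$, any such $v$ will do, and one exists because $n\ge2$. The vectors

$$\nu=\frac{M'd+Sv}{\varepsilon D},\qquad\xi=\frac{Sd-M'v}{\varepsilon D}$$

are orthonormal, and

$$d=\tau(M'\nu+S\xi),\qquad v=\tau(S\nu-M'\xi).$$

Since $aS-bM'=E'$, it follows that

$$g=\gamma\nu+\tau E'\xi,\qquad\gamma:=\tau(aM'+bS)\ge0.$$

For $t\in[0,\tau]$, define $H(t)=R'\nu-G(x_0)-tL_t\xi$. Then,

$$F(0,x_0)=R'\nu,\qquad F(\tau,x_0+d)=(R'+\gamma)\nu+\tau\Omega R'\xi.$$

The second vector is a positive multiple of $\nu_1=\nu\cos\theta+\xi\sin\theta$, where

$$\theta=\arctan\frac{\tau\Omega R'}{R'+\gamma}\in[0,\Omega\tau].$$

Set $\zeta=\langle d,\nu_1\rangle=\tau(M'\cos\theta+S\sin\theta)$. Since $S\tau\le\varepsilon$, we have

$$0\le\zeta\le\min\{\varepsilon,\ \tau(M'+\Omega\varepsilon)\}.$$

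Let $Q(t)$ be the rotation by the angle $t\theta/\tau$ in the plane of $\nu$ and $\xi$, oriented so that $Q(\tau)\nu=\nu_1$. Define

$$K_0=\{y:\ \|y\|\le\varepsilon,\ \langle y,\nu\rangle\ge0\},\qquad K(t)=x_0+\frac t\tau\zeta\nu_1+Q(t)K_0.$$

For large $N$, we have $\tau\le T$, and we keep $H$ and $K$ constant on $[\tau,T]$.

The points of $K(t)$ move with speed at most $\zeta/\tau+\varepsilon\theta/\tau\le M'+2\Omega\varepsilon$, which is at most $M$ for large $N$. Moreover, $\|\dot QQ^{-1}\|=\theta/\tau\le\Omega$. Thus (A2) holds by Proposition 2.

Every $x\in K(t)$ satisfies $\|x-x_0\|\le2\varepsilon$, and

$$\|F(t,x)\|\le R'+\|G(x)-G(x_0)\|+\tau L_t.$$

Since $G$ is uniformly continuous near $[y_0,y_1]$, the right-hand side is at most $R$ for large $N$. This proves the first property.

The point $x_0$ lies on the flat face of the half-ball $K(0)$, whose inner normal is $\nu$. Hence $x(0)=x_0$. The vector $d-\zeta\nu_1$ is orthogonal to $\nu_1$ and has norm at most $\varepsilon$. So $x_0+d$ lies on the flat face of $K(\tau)$, whose inner normal is $\nu_1$, and $x(\tau)=x_0+d$. We conclude that

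$$\|x(\tau)-x(0)\|=\varepsilon=D\tau>\Lambda\tau,$$

which proves the second property. □

In particular, for $n\ge2$ and $M>0$, a finite constant depending only on $G,L_t,M,\Omega,R$ exists if and only if $G$ has bounded angle.

**Corollary 3 (Optimal closed-form constants).** *Let $n\ge2$, $0<\alpha\le L_x$ and $R>0$, with $M>0$ or $\Omega=0$. Then, $\Lambda_{\rm Lip}$ and $\Lambda_{\rm pot}$ are the least constants valid for all problems satisfying the assumptions of Corollaries 1 and 2, respectively. Moreover, $\Lambda_{\rm pot}$ is already the least valid constant for the operators $Ax+H(t)$, where $A$ is any fixed symmetric matrix with extreme eigenvalues $\alpha$ and $L_x$.*

**Proof.** Let $Jx=(x_2,-x_1,0,\dots,0)$ and $G=\alpha I+\beta J$. This map is $\alpha$-strongly monotone and $L_x$-Lipschitz, and the first coordinate vector shows that $(\alpha,\beta)\in\Gamma(G)$. Hence $\Lambda_G(M,E)=\Lambda_{\rm Lip}$.

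Now let $G(x)=Ax$, and let $v_1,v_2$ be orthonormal eigenvectors for $\alpha$ and $L_x$. The vector $d=v_1\cos\theta+v_2\sin\theta$ gives the pair $(c-r\cos2\theta,\ r|\sin2\theta|)$. So $\Gamma(G)$ contains the semicircle bounding (11), and $\Lambda_G(M,E)=\Lambda_{\rm pot}$ by Appendix A.2.

In both cases, Theorem 3 applies. □

For $\Omega=0$, the constant $\Lambda_{\rm Lip}$ is attained by a simple planar example. Take

$$F(t,x)=(\alpha x_1+\beta x_2,\ \alpha x_2-\beta x_1-L_tt),\qquad K(t)=\{x:\ x_1\ge Mt\}.$$

The solution is $x(t)=t\,(M,(L_t+\beta M)/\alpha)$.

The restriction $n\ge2$ cannot be dropped. On an interval with $M$-Lipschitz endpoints, the solution is the median of the two endpoints and the zero of $F(t,\cdot)$. Its Lipschitz constant is then at most $\max\{M,L_t/\alpha\}$.

## 4. Application to Parametric Network Games

Consider $n$ players on an undirected graph with adjacency matrix $W$. Player $i$ chooses $x_i\ge0$ and receives

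$$k(t)x_i-\tfrac12x_i^2+\phi\sum_jW_{ij}x_ix_j,$$

where $k$ is positive and $L_k$-Lipschitz. We assume $\phi>0$ and $\phi\rho(W)<1$, where $\rho(W)$ is the spectral radius. The associated operator is

$$F(t,x)=(I-\phi W)x-k(t)\mathbf 1.$$

It is a gradient, so Corollary 2 applies with

$$\alpha=1-\phi\rho(W),\qquad L_x=\|I-\phi W\|\le1+\phi\rho(W),\qquad L_t=L_k\sqrt n.$$

### 4.1. The Network Nash Equilibrium Problem

Suppose that player $i$ is restricted to $[0,U_i(t)]$, where $U_i$ is positive and $L_i$-Lipschitz. The Nash equilibrium solves (4) on the product of these intervals. The projection acts componentwise, so (1) holds with $M=\|(L_1,\dots,L_n)\|$. The equilibrium is therefore $\Lambda_{\rm pot}$-Lipschitz, with $E=L_k\sqrt n$.

### 4.2. The Network Generalized Nash Equilibrium Problem with Variable Prices

Suppose instead that the players share the budget constraint

$$K(t)=\Big\{x\in\mathbb R^n_+:\ \sum_i\pi_i(t)x_i\le C(t)\Big\},$$

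where the prices $\pi_i$ and the budget $C$ are positive Lipschitz functions. The variational equilibrium is the solution of (4) on this set [17]. The case $\pi_i\equiv1$ was treated in [9].

**Proposition 3.** *Condition (1) can hold only if all the ratios $\pi_i/\pi_j$ are constant. For arbitrary positive Lipschitz prices, the variational equilibrium is $\Lambda_{\rm pot}$-Lipschitz, with*

$$M=\operatorname*{ess\,sup}_t\max_i\Big|\frac d{dt}\frac{C}{\pi_i}\Big|,\qquad\Omega=\frac12\operatorname*{ess\,sup}_t\max_{i,j}\Big|\frac{\dot\pi_i}{\pi_i}-\frac{\dot\pi_j}{\pi_j}\Big|,\qquad R=\frac{L_x+\alpha}{2\sqrt{\alpha L_x}}\sqrt n\,\max_tk(t).$$

**Proof.** Assume that (1) holds with some constant $\bar M$, and set $c_0=\min_{t,i}C(t)/(n\pi_i(t))>0$. Fix $s,t$, and let $x_i=C(t)/(n\pi_i(t))$, so that $\pi(t)\in N_{K(t)}(x)$. For $\lambda>0$, the point $y_\lambda=p_s(x+\lambda\pi(t))$ is within $\bar M|s-t|$ of $x$, and

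$$\pi(t)+(x-y_\lambda)/\lambda\in N_{K(s)}(y_\lambda).$$

Any cluster point of $y_\lambda$ as $\lambda\to\infty$ therefore maximizes $\langle\pi(t),\cdot\rangle$ on $K(s)$. If $\pi(s)$ and $\pi(t)$ are not proportional, every maximizer has a zero component, and so $c_0\le\bar M|s-t|$. The price ratios are thus locally constant, hence constant.

For the second statement, write $K(t)=B(t)K_0$, with

$$B=\operatorname{diag}(C/\pi_i),\qquad K_0=\Big\{y\ge0:\ \sum_iy_i\le1\Big\}.$$

The maximum of $\|\dot By\|$ on $K_0$ is attained at a vertex, and $\dot BB^{-1}=\operatorname{diag}(\dot C/C-\dot\pi_i/\pi_i)$. Proposition 2 gives the stated $M$ and $\Omega$. On (11), we have $1+b^2/a^2\le c^2/(\alpha L_x)$, so (10) with $y=0$ gives the stated $R$. We conclude by Corollary 2. □

## 5. Comparison with Previous Estimates

Throughout this section, $\Omega=0$, so that the earlier estimates apply.

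### 5.1. Analytical Comparison

Corollary 1 gives

$$\alpha^2\big(\Lambda_{NS}^2-\Lambda_{\rm Lip}^2\big)=2(L_x-\beta)ML_t.$$

Hence $\Lambda_{\rm Lip}<\Lambda_{NS}$ whenever $ML_t>0$. The ratio $\Lambda_{NS}/\Lambda_{\rm Lip}$ is at most $\sqrt2$, and it reaches this value when $\alpha=L_x$ and $L_xM=L_t>0$.

Let $\Lambda_2$ be the constant of [9, Theorem 3], which equals $\Lambda_1$ for $L_x=L_t=L$. If $\alpha=L_x$, it is $M+2\sqrt{2ML_t/\alpha}+L_t/\alpha$. If $\alpha<L_x$, it is the infimum of a sum of two terms, whose separate infima are computed in [9, Corollaries 2 and 3]. In both cases,

$$\Lambda_2\ge\frac{M}{1-\sqrt{1-\alpha^2/L_x^2}}+\frac{L_t}\alpha\ge\frac{L_x^2}{\alpha^2}M+\frac{L_t}{\alpha}\ge\Lambda_{NS}.$$

Consequently, $\Lambda_1$ exceeds the optimal constant (3) by a factor of at least $\frac{M}{M+1}\cdot\frac L\alpha$, which is unbounded in $L/\alpha$ for each $M>0$.

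### 5.2. Two Network Games

Examples 1 and 2 of [9] have eight players and $L_t=\sqrt8$. We can take $M=\sqrt2$ in the first and $M=1$ in the second. Table 2 reports the values of $\Lambda_2$ published in [9], together with the other three formulas evaluated with $L_x=1+\phi\rho(W)$.

**Table 2.** Lipschitz constants for the examples of [9] with a moving feasible region.

| Example | $\phi\rho(W)$ | $\Lambda_2$ | $\Lambda_{NS}$ | $\Lambda_{\rm Lip}$ | $\Lambda_{\rm pot}$ |
|---|---|---|---|---|---|
| 1 | 0.1 | 11.18 | 4.87 | 4.37 | 3.48 |
| 1 | 0.5 | 30.31 | 9.90 | 9.76 | 6.00 |
| 2 | 0.1 | 9.93 | 4.36 | 3.97 | 3.31 |
| 2 | 0.5 | 25.65 | 8.66 | 8.54 | 5.83 |

By [9, Theorem 4], the approximation algorithm of that paper reaches the error $\varepsilon_{tot}$ within $\lceil\Lambda T^2/(2\varepsilon_{tot})\rceil$ iterations. Replacing $\Lambda_2$ by $\Lambda_{\rm pot}$ divides this worst-case bound by about 3 to 5 in these examples.

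## 6. Conclusions

We obtained a Lipschitz estimate for parametric VIs whose operator is strongly monotone, Lipschitz in the parameter and of bounded angle, and whose projections are uniformly Lipschitz in the parameter near the feasible sets. For $n\ge2$ and $M>0$, the estimate is exact for each operator in the sense of Theorem 3. It has a closed form for the classes of Lipschitz operators and of Lipschitz gradients. Smaller constants therefore require more information on the feasible sets or on the direction of the perturbation, such as the sign structure of games with strategic complements.

## Appendix A

### Appendix A.1. Choice of $\lambda$ in Theorem 2

Let $a,\delta,\omega>0$ and $b,\eta\ge0$, and set $\sigma=\eta+\omega+b\delta$. For $m,q\ge0$, the Cauchy–Schwarz inequality gives

$$(\eta+q+bm)^2\le\sigma\Big(\eta+\frac{q^2}\omega+\frac{bm^2}\delta\Big),$$

with equality at $(m,q)=(\delta,\omega)$. Define

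$$\mu=1+\frac{\sigma b}{a^2\delta},\qquad\lambda^2=\frac{\sigma}{a^2\omega\mu}.$$

Then,

$$\Phi_{a,b}(m,\eta+q)^2\le\frac{\sigma\eta}{a^2}+\mu\,(m^2+\lambda^2q^2),$$

again with equality at $(\delta,\omega)$. This proves (7).

### Appendix A.2. Maximum of $\Phi_{a,b}$ on the Half-Disk

The case $M=E=0$ is trivial, so we exclude it. For $(a,b)$ in (11), let $S=(E+bM)/a$ and $D=\sqrt{M^2+S^2}=\Phi_{a,b}(M,E)$. By the Cauchy–Schwarz inequality,

$$E=cS+(a-c)S-bM\ge cS-rD.$$

Hence $c^2(D^2-M^2)\le(E+rD)^2$. Since $c^2-r^2=\alpha L_x$, this reads

$$\alpha L_xD^2-2rED-(E^2+c^2M^2)\le0.$$

So $D$ is at most the positive root of this polynomial, namely

$$D_*=\frac{rE+c\sqrt{E^2+\alpha L_xM^2}}{\alpha L_x}=\Lambda_{\rm pot}.$$

Conversely, $S_*=(E+rD_*)/c$ satisfies $M^2+S_*^2=D_*^2$. The point

$$(a,b)=\Big(c-\frac{rS_*}{D_*},\ \frac{rM}{D_*}\Big)$$

lies on the semicircle bounding (11) and satisfies $aS_*-bM=cS_*-rD_*=E$. At this point, $\Phi_{a,b}(M,E)=D_*$.
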